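# The Mileage Cost of Maximal Flexibility for Energy-Constrained Distributed Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of discharge-only devices can meet every feasible sequence of power requests without a forecast, by favouring the devices with the longest time-to-go. For piecewise constant requests, we determine what this guarantee costs in mileage, the total variation of the device outputs. With foresight, the devices need never move more than the request does. Without it, the worst-case ratio of the two mileages over fleets of $n$ devices is exactly $n$. If each device carries an extra fraction $0<\varepsilon\le1/2$ of energy, the best worst-case ratio is $\Theta(\min\{n,1/\varepsilon\})$. The best worst-case excess mileage, per unit of installed power, is then $\frac12\log_2\min\{n,\varepsilon^{-1/2}\log_2(1/\varepsilon)\}+O(1)$. The lower bounds hold for every causal policy with this guarantee, and one explicit policy attains both.

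## I. Introduction

### A. Background

An aggregator of batteries or fuel-limited generators must divide each power request among its devices before it knows the next one. Evans, Angeli and Tindemans [1] showed that, when devices only discharge, this ignorance costs no flexibility. Their policy serves the request from the devices with the longest time-to-go, and it fulfils every reference that could be fulfilled with hindsight. Later work characterised those references by a capacity curve [2] and showed that the policy minimises unserved energy [3], [4]. A unified account, which also traces the rule to water management, is given in [5]. The rule has recently been evaluated in adequacy studies [6]. Causality is known to restrict feasibility once devices recharge [7] or have limited availability [8].

We stay within the model of [1] and ask whether its policy can be improved in a second respect. Whenever two groups of devices reach the same time-to-go, the policy can move power between them although the request has not changed. It is shown in [1] that there are at most $n$ such events. Related questions arise in scheduling, where the level algorithm [9] uses many preemptions, few suffice with full information [10], and unexpected machine breakdowns have also been studied [11]. To our knowledge, earlier work does not determine how much power a causal policy must move, or how much spare energy reduces this amount.

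Our contribution is to answer both questions in the worst case. In the table, the excess is per unit of installed power and $0<\varepsilon\le1/2$. Throughout, $\log$ has base two.

| Setting | Mileage ratio | Excess mileage |
|---|---|---|
| Foresight | $1$ | $0$ |
| Causal, no reserve | $n$ | $\frac12\log n$, for $n$ a power of two |
| Causal, reserve $\varepsilon$ | $\Theta(\min\{n,1/\varepsilon\})$ | $\frac12\log\min\{n,\varepsilon^{-1/2}\log\frac1\varepsilon\}+O(1)$ |

Two ingredients are classical. The emulation of one fleet by another is a form of the Hardy–Littlewood–Pólya theorem [12]. The approximation of a convex curve by about $\varepsilon^{-1/2}$ tangents is also standard [13], and clustering devices to simplify a capacity curve was suggested in [2]. The new elements are the lower bounds and a policy that matches them by continuing to simplify the curve during operation.

Section II sets out the model. Section III gives the policy and the results, whose proofs are in the Appendix. Sections IV and V interpret and illustrate them, and Section VI concludes.

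## II. Problem Formulation

### A. Assumptions

1. Devices only discharge, and each can deliver any power between zero and its rating.
2. The aggregator knows the fleet and the present request, but not future requests.
3. It must follow exactly every reference that is feasible for the nominal fleet.
4. It may draw up to $1+\varepsilon$ times the nominal energy of each device. Power ratings are never exceeded.

### B. Motivation

Regulation markets use mileage to measure the movement requested of a resource [14]. Movement inside a fleet that cancels in the aggregate provides no service, although the devices must still perform it. An aggregator could try to avoid such movement by offering slightly less energy than it holds. The parameter $\varepsilon$ describes this margin.

### C. Mathematical formulation

Device $i$ has rating $\bar p_i>0$, initial time-to-go $x_i>0$ and energy $\bar p_ix_i$. We order the devices so that $x_1\ge\dots\ge x_n$, and write $S\doteq\sum_i\bar p_i$.

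A *reference* $P^r$ is a non-negative, right-continuous step function with finitely many steps and bounded support. All signals are zero for $t<0$.

**Definition II.1.** A measurable input $u$ *fulfils $P^r$ with reserve $\varepsilon$* if, for all $i$ and $t$,
$$0\le u_i(t)\le\bar p_i,\qquad \sum_i u_i(t)=P^r(t),\qquad \int_0^\infty u_i\le(1+\varepsilon)\bar p_ix_i .$$
A reference is *feasible* if it can be fulfilled with reserve zero. An *$\varepsilon$-policy* assigns to every feasible reference an input that fulfils it with reserve $\varepsilon$. It must be causal: references that agree on $[0,t)$ receive inputs that agree on $[0,t)$.

Let $V(f)$ be the total variation of $f$ on the real line, and let $V(u)\doteq\sum_iV(u_i)$. Writing $\hat P\doteq\max_tP^r(t)$, we always have $V(u)\ge V(P^r)\ge2\hat P$.

**Definition II.2.** The optimal *mileage ratio* and *excess mileage* are
$$R(n,\varepsilon)\doteq\sup\,\inf\,\sup\frac{V(u)}{V(P^r)},\qquad X(n,\varepsilon)\doteq\sup\,\inf\,\sup\frac{V(u)-V(P^r)}{S}.$$
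From left to right, these operations range over fleets of at most $n$ devices, $\varepsilon$-policies, and non-zero feasible references.

Place the devices in order along $[0,S]$, each occupying an interval whose length is its rating. Let $x(s)$ be the initial time-to-go at position $s$, with $x(s)=0$ beyond $S$. The *capacity curve* of the fleet and the *transform* of the reference are
$$\Omega(s)\doteq\int_s^\infty x(\sigma)\,d\sigma,\qquad D(s)\doteq\int_0^\infty(P^r(t)-s)^+dt,\qquad s\ge0.$$
The curve $\Omega$ is convex, non-increasing and piecewise linear.

Under the *time-to-go policy* of [1], devices with equal current time-to-go form a *group*. A group occupying $[a,b]$ delivers $\min\{(P^r-a)^+,\,b-a\}$, shared in proportion to ratings. We denote this input by $u^*$.

**Fact II.3** ([1]; [2, Theorem III.8]). *A reference is feasible if and only if $D\le\Omega$, and in that case $u^*$ fulfils it with reserve zero. Under $u^*$, the order of the devices is preserved and groups never split.*

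We process simultaneous mergers in pairs from left to right, and also call the intermediate unions groups. If $c$ is a group boundary at all times before $t$, then
$$\text{the devices to the right of $c$ have delivered }\int_0^t(P^r-c)^+\text{ by time }t. \tag{1}$$

## III. A Policy with Near-Optimal Mileage

The policy operates a simpler, virtual fleet and distributes its output over the real devices.

**Lemma III.1.** *Let a virtual fleet with ratings $q_j$ and times-to-go $y_j$ have capacity curve at most $\Omega$. Then there is a non-negative matrix $W$ with unit column sums such that, for all $i$,*
$$\sum_jW_{ij}q_j\le\bar p_i,\qquad\sum_jW_{ij}q_jy_j\le\bar p_ix_i .$$
*Hence, if $v$ fulfils a reference on the virtual fleet, then $Wv$ fulfils it on the real fleet, and $V(Wv)\le V(v)$.*

**Corollary III.2.** *Every feasible reference is fulfilled, with reserve zero, by some input with $V(u)=V(P^r)$.*

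Now fix $0<\varepsilon\le1/2$, and define
$$\theta\doteq\varepsilon/3,\qquad N\doteq\varepsilon^{-1/2}\log(1/\varepsilon).$$
The curve $\Psi\doteq(1+\varepsilon)\Omega$ is the maximum of zero and at most $n$ lines, one for each of its sloping edges. For a subfamily of these lines, let $\Phi$ be the maximum of zero and the subfamily. This is the capacity curve of a virtual fleet with one device per line. Each device occupies the interval on which its line attains the maximum, and its time-to-go is the magnitude of the slope. Deleting a line can only enlarge the intervals of the surviving lines.

The **pruning policy** is as follows.

1. Start with all the lines. Delete them one at a time for as long as some deletion preserves $\Phi\ge(1+\varepsilon/2)\Omega$. Obtain $W$ from Lemma III.1, with the real energies multiplied by $1+\varepsilon$.
2. Run the time-to-go policy on the virtual fleet. If its output is $v$, apply $u=Wv$.
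3. Suppose a group $G$ is about to merge with a single virtual device $j$ on its right that has not yet delivered energy. Let $e$ be the initial energy of $G$, and let $\Delta\doteq\theta e/2$. If $G$ has at most $\Delta$ energy left, delete every line $m>j$ for which devices $j,\dots,m$ together hold at most $\Delta$. Use Lemma III.1 to emulate the new devices to the right of $G$ on the old ones, and compose this with $W$. Then continue with the merger.

The next two lemmas give the upper bounds.

**Lemma III.3.** *For every feasible reference, the time-to-go policy satisfies*
$$V(u^*)\le nV(P^r),\qquad V(u^*)-V(P^r)\le\tfrac S2\log n .$$
*If all ratings are equal, the factor $n$ in the first bound can be replaced by $h_n\doteq\sum_{j=1}^n1/j$.*

**Lemma III.4.** *For $0<\varepsilon\le1/2$, the pruning policy is an $\varepsilon$-policy, and for every feasible reference*
$$V(u)\le\min\{n,\,1+26/\varepsilon\}\,V(P^r),\qquad V(u)-V(P^r)\le\tfrac S2\min\{\log n,\ \log N+9\}.$$

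The lower bounds rest on the fact that every $\varepsilon$-policy must stay close to $u^*$ on average.

**Lemma III.5.** *Let $\varepsilon\ge0$, and let $u$ be the input of any $\varepsilon$-policy for a feasible reference. Suppose that, under $u^*$ on the nominal fleet, $[a,b]$ is a group throughout a time interval $J$. Then every set $\mathcal A$ of devices in that group satisfies*
$$\Big|\int_J\sum_{i\in\mathcal A}(u_i-u_i^*)\Big|\le2\varepsilon\,\Omega(a).$$

**Remark III.6.** With $\varepsilon=0$, this gives $u=u^*$ almost everywhere. The policy of [1] is therefore the only causal policy that fulfils every feasible reference without reserve.

**Lemma III.7.** *Let $\varepsilon\ge0$.*

*(a) Take any ratings with $\bar p_1=1$, and let $s_j\doteq\bar p_1+\dots+\bar p_j$. There are times-to-go and a feasible rectangular pulse for which every $\varepsilon$-policy has*
$$\frac{V(u)}{V(P^r)}\ge\sum_{j=1}^n\frac{\bar p_j}{s_j}-2\varepsilon n^2 .$$

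*(b) For $n=2^k$ with $k\ge1$, there are $n$ devices of unit rating and a feasible reference for which every $\varepsilon$-policy has*
$$\frac{V(u)-V(P^r)}{S}\ge\frac k2-600\,\varepsilon\Big(\frac nk\Big)^2 .$$

Together these bounds give our main result.

**Theorem III.8.** *For every $n\ge1$, $R(n,0)=n$ and $X(n,0)\le\frac12\log n$, with equality when $n$ is a power of two. For every $n\ge1$ and $0<\varepsilon\le1/2$,*
$$\tfrac1{12}\min\{n,1/\varepsilon\}\le R(n,\varepsilon)\le\min\{n,\,1+26/\varepsilon\},$$
$$-6\le X(n,\varepsilon)-\tfrac12\log\min\{n,N\}\le\tfrac92 .$$
*The pruning policy attains both upper bounds simultaneously.*

**Corollary III.9.** *Over fleets of at most $n\ge2$ devices with equal ratings, the optimal mileage ratio is $h_n$ for $\varepsilon=0$. It is $\Theta(\min\{\log n,1/\varepsilon\})$ for $0<\varepsilon\le1/2$.*

## IV. Interpretation of the Results

Foresight adds nothing to the set of references a fleet can meet, but it removes all excess mileage. By Remark III.6, a causal aggregator that keeps the full guarantee of [1] cannot remove any of it.

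A fixed reserve makes both costs bounded independently of fleet size. When the number of devices is unrestricted, a large target ratio $K$ requires a reserve of order $1/K$, and such a reserve suffices. The optimal excess is
$$\tfrac14\log(1/\varepsilon)+\tfrac12\log\log(1/\varepsilon)+O(1).$$
The two terms have separate causes. With reserve $\varepsilon$, the policy must distinguish about $\varepsilon^{-1/2}$ classes of device for each halving of the capacity curve. The reserve also prevents the bulk of any group from spanning more than about $\log(1/\varepsilon)$ halvings.

These are worst-case statements, and the constants have not been optimised. The examples with a large ratio use a request that is small compared with the installed power. Those with a large excess use equal ratings and requests spread across the fleet's power range.

## V. Numerical Demonstration

The following instance can be checked by hand. Take four 1 kW devices with $x=(5,4,2,1)$ h. Request 1, 3 and 2 kW in turn, each for two hours.

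| Hour | $P^r$ | Time-to-go policy | With foresight |
|---|---|---|---|
| 1 | 1 | (1, 0, 0, 0) | (½, ½, 0, 0) |
| 2 | 1 | (½, ½, 0, 0) | (½, ½, 0, 0) |
| 3 | 3 | (1, 1, 1, 0) | (1, 1, ½, ½) |
| 4 | 3 | (1, 1, ½, ½) | (1, 1, ½, ½) |
| 5 | 2 | (1, 1, 0, 0) | (1, ½, ½, 0) |
| 6 | 2 | (½, ½, ½, ½) | (1, ½, ½, 0) |

The reference and the dispatch with foresight both have mileage 6 kW. The causal dispatch has mileage 10 kW, so its excess is exactly $\frac S2\log n$.

The smoother dispatch is unsafe without a forecast. After one hour it leaves device 2 with 3.5 h. A request for 4, 3, 2 and 2 kW over the next four hours would then be missed, whereas the time-to-go policy would meet it.

## VI. Conclusions and Future Work

We have determined the worst-case mileage cost of causal dispatch for discharge-only fleets. With an energy reserve $0<\varepsilon\le1/2$, the ratio is known up to a constant factor and the excess up to an additive constant. The sharp constant in the $1/\varepsilon$ law remains open. Other natural questions concern device-dependent mileage costs and fleets that recharge.

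## Appendix

### A. Proofs of Lemma III.1 and Corollary III.2

The virtual fleet has total rating at most $S$. Let $y(s)$ be its time-to-go profile, extended by zero to $[0,S]$. By hypothesis, the integral of $y$ over any terminal segment of $[0,S]$ is at most that of $x$.

We partition $[0,S]$ into sets $U_i$ of length $\bar p_i$ with $\int_{U_i}y\le\bar p_ix_i$, by induction on $n$. On a window of length $\bar p_n$ at the right end, $y$ has mean at most $x_n$. Slide the window left until the mean equals $x_n$ or the window reaches the left end. Call it $U_n$. Remove it from the virtual profile, close the gap, and remove device $n$ from the real profile.

To see that the hypothesis persists, consider a terminal segment of length $m$ of the remaining virtual profile. If it lies to the right of the window, its values are at most $x_n$, and all remaining real values are at least $x_n$. Otherwise the window has mean exactly $x_n$, and we subtract $\bar p_nx_n$ from the original inequality for length $m+\bar p_n$.

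Let $W_{ij}$ be the fraction of the interval of virtual device $j$ that lies in $U_i$. This matrix has the stated properties. It does not increase the $\ell_1$ norm, so $V(Wv)\le V(v)$.

For the corollary, let $0=c_0<c_1<\cdots$ be the values of $P^r$. Give virtual device $j$ the rating $c_j-c_{j-1}$ and a time-to-go equal to the duration of $\{P^r\ge c_j\}$. This fleet has capacity curve $D\le\Omega$. Running device $j$ at full power exactly when $P^r\ge c_j$ gives $V(v)=V(P^r)$. ∎

### B. Proof of Lemma III.3

The input changes only at mergers and at steps of the reference. When these coincide, we process the mergers first, at the old reference value. By the triangle inequality this can only overestimate the mileage.

For fixed groups, every output is non-decreasing in $P^r$. The steps therefore contribute exactly $V(P^r)$.

Suppose adjacent groups of widths $w_1,w_2$ merge while running at fractions $r_1\ge r_2$ of their ratings. The $\ell_1$ change in the input, which we call the *cost*, is
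$$\frac{2w_1w_2(r_1-r_2)}{w_1+w_2}\le2w_1r_1\frac{w_2}{w_1+w_2}\le2\min\{w_1,\hat P\}\frac{w_2}{w_1+w_2}. \tag{A.1}$$
There are at most $n-1$ mergers, each costing at most $2\hat P\le V(P^r)$. This proves the first bound.

For a group $G$ of width $w$, let $H(G)$ be the entropy in bits of the shares of its width held by its constituent initial groups. We claim that
$$\text{the mergers that build $G$ cost at most }\tfrac w2H(G)\text{ in total.} \tag{A.2}$$
Indeed, let $G$ be formed from $G_1$ and $G_2$, and put $\lambda=w_1/w$. The chain rule gives
$$wH(G)=w_1H(G_1)+w_2H(G_2)+wH(\lambda,1-\lambda).$$
The last merger costs at most $2w\lambda(1-\lambda)$. The standard inequality $H(\lambda,1-\lambda)\ge4\lambda(1-\lambda)$ now proves (A.2) by induction. Summing over the final groups, with $H(G)\le\log n$, gives the second bound.

Finally, let all ratings equal one. In (A.1), $w_1r_1$ is at most the length of $G_1\cap[0,\hat P]$, and $w_2/(w_1+w_2)\le h_{w_1+w_2}-h_{w_1}$. Charge the cost uniformly to the points of that set. The group containing a point only grows, so the total charge is at most $2(h_n-1)$ per unit length. The excess is thus at most $2\hat P(h_n-1)\le(h_n-1)V(P^r)$. ∎

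### C. Proof of Lemma III.4

*1) Feasibility.* Let $D$ be the transform of the entire reference, including its future. We show that every virtual curve used by the policy satisfies
$$D\le(1-\theta)\Phi. \tag{A.3}$$
This holds after step 1, since $(1-\theta)(1+\varepsilon/2)\ge1$. While it holds, the virtual fleet meets the reference by Fact II.3.

Consider a deletion at time $t$, with $G=[a,b]$ and $e=\Phi(a)-\Phi(b)$. No device to the right of $b$ has been used, so $P^r\le b$ before $t$. By (1), $\int_0^t(P^r-a)^+\ge e-\Delta$. Hence, for $s\ge b$,
$$\begin{aligned}D(s)&\le\int_t^\infty(P^r-a)^+\le(1-\theta)(\Phi(b)+e)-e+\Delta\\&=(1-\theta)\Phi(b)-\Delta\le(1-\theta)(\Phi(b)-\Delta).\end{aligned}$$
The curve changes only on the intervals of the deleted devices. Its value at their right end is unchanged and is at least $\Phi(b)-\Delta$. The new curve is non-increasing, so (A.3) is preserved.

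A deletion changes only unused devices, and their replacements would also have been unused until then. The matrix of step 3 is the identity on all other devices. Thus, in retrospect, $u=Wv$ at all times, where $W$ is the final matrix and $v$ is the time-to-go input of the *final* virtual fleet. The input therefore fulfils the reference with reserve $\varepsilon$, and it is causal by construction.

The final virtual fleet has at most $n$ devices and total rating at most $S$. Lemma III.3 gives the two bounds involving $n$. From now on, $\Phi$ and all devices and groups refer to this final fleet.

*2) Spacing of the devices.* Let three consecutive devices occupy $[\sigma,\tau]$, with lines $\ell',\ell,\ell''$ and times-to-go $y'>y>y''$. We claim that
$$\Phi(\sigma)-\Phi(\tau)\ge\theta\Phi(\tau),\qquad(\tau-\sigma)(y'-y'')\ge\theta\Phi(\tau). \tag{A.4}$$
The line $\ell$ could not be deleted at the end of step 1. So there is a point $s$ at which $\ell(s)\ge(1+\varepsilon/2)\Omega(s)$, while zero and all other surviving lines lie strictly below $(1+\varepsilon/2)\Omega(s)$. This point belongs to the middle device. Since $\Phi\le\frac32\Omega$,
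$$\Psi(s)-\ell''(s)>\tfrac\varepsilon2\Omega(s)\ge\theta\Phi(\tau).$$

The lines $\ell'$ and $\ell''$ touch $\Psi$ at points $s'$ and $s''$ of their own intervals, with $s'\le s\le s''$. By monotonicity,
$$\Psi(s)-\ell''(s)\le\Phi(s')-\Phi(s'')\le\Phi(\sigma)-\Phi(\tau).$$
On $[s',s'']$ the slope of $\Psi$ has magnitude at most $y'$, so also $\Psi(s)-\ell''(s)\le(s''-s)(y'-y'')$. This proves (A.4).

*3) Entropy of a group.* Let $G=[a,b]$ be a group at some time, with width $w$ and current time-to-go $y$. Let $Q$ be the energy then remaining to the right of $b$. By (1) and (A.3), $wy+Q\ge\theta\Phi(a)$. Initial energy is at least remaining energy, so
$$\Phi(s)\ge(b-s)y+Q\ge\theta\Phi(a)\frac{b-s}{w},\qquad s\in[a,b]. \tag{A.5}$$

For an integer $k\ge2$, let $I_k=[\alpha,\beta]\doteq[a+2^{-k}w,\ b-2^{-k}w]$. On $I_k$ define
$$g(s)\doteq\Phi(s)+\Phi(\beta)\frac{\beta-s}{w},\qquad\mu\doteq-g'.$$
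Both functions are positive and non-increasing, and $\Phi\le g\le2\Phi$. Convexity bounds the magnitude of the slope of $\Phi$ on $I_k$ by $2^k\Phi(a)/w$. Hence
$$\Phi(\beta)^2/w\le g\mu\le2^{k+2}\Phi(a)^2/w.$$
By (A.5), $g\mu$ falls across $I_k$ by a factor of at most $2^{3k+2}\theta^{-2}$.

Take three consecutive devices inside $I_k$, in the notation of (A.4), and let $\mu''$ be the value of $\mu$ on the last. Across them, $g$ falls by a factor of at least $1+\xi$ and $\mu$ by the factor $1+\zeta$, where
$$\xi=\frac{(\tau-\sigma)\mu''}{g(\tau)},\qquad\zeta=\frac{y'-y''}{\mu''}.$$
By (A.4), $\xi\zeta\ge\theta/2$, so $(1+\xi)(1+\zeta)\ge1+\sqrt{2\theta}$. Since $\log(1+c)\ge c$ on $[0,1]$, the number of disjoint triples inside $I_k$ is at most
$$\frac{3k+2+2\log(1/\theta)}{\sqrt{2\theta}}\le9kN .$$
At most $27kN+4\le32kN$ devices therefore overlap $I_k$ in positive length.

Choose a point uniformly in $G$, and let $\kappa$ be the least $k\ge2$ for which it lies in $I_k$. Then $\Pr(\kappa=k)=2^{1-k}$, so $\kappa$ has entropy $2$ and mean $3$. Now $H(G)$ is the entropy of the device containing the point. Conditioning on $\kappa$ and applying Jensen's inequality gives
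$$H(G)\le2+\log(96N)\le\log N+9. \tag{A.6}$$
Together with (A.2), this proves the bound on excess mileage.

*4) Mileage ratio.* By (A.2) and (A.6), the mergers whose result lies within $[0,\hat P]$ cost at most $\hat P(\log N+9)/2$ in total.

Devices lying to the right of $\hat P$ have distinct times-to-go and stay unused until a group starting below $\hat P$ reaches them. Every other merger therefore produces a group with $\hat P$ in its interior, and these groups are nested. The first such merger costs at most $2\hat P$. Later attachments on the left involve disjoint subintervals of $[0,\hat P]$, so by (A.1) they cost at most $2\hat P$ in total.

The remaining mergers are *absorptions* of a single unused device on the right, to which step 3 applies. Let them move the right endpoint through $b_0<b_1<\dots<b_M$, and put
$$F\doteq\Phi(b_0),\qquad E_i\doteq\Phi(b_{i-1})-\Phi(b_i).$$

Among the absorptions with $\Phi(b_i)\ge F/2$, any three consecutive ones take in at least $\theta F/2$ of energy, by (A.4). There are thus at most $3/\theta+2$ of them. Together with the absorption that crosses $F/2$ and the last absorption, they cost at most $2\hat P(3/\theta+4)$.

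Every other absorption has $i<M$ and $\Phi(b_{i-1})<F/2$. The absorbing group then has initial energy above $F/2$, so its threshold satisfies $\Delta_i\ge\theta F/4$. Let $y$ be the common time-to-go at the merger. There are two cases.

- If $w_1y>\Delta_i$, then by (A.1) the cost is at most $2\hat Pw_2/w_1=2\hat PE_i/(w_1y)\le2\hat PE_i/\Delta_i$.
- Otherwise the deletion rule applies. Afterwards, the absorbed device and its surviving successor together hold more than $\Delta_i$. That successor is absorbed next and can only grow, so $E_i+E_{i+1}>\Delta_i$.

In both cases the cost is at most $2\hat P(E_i+E_{i+1})/\Delta_i$. The terms $E_i+E_{i+1}$ for these absorptions sum to at most $F$, so their total cost is at most $8\hat P/\theta$.

Adding all contributions, and using $\varepsilon\le1/2$ and $\log N\le3/(2\varepsilon)$,
$$V(u)-V(P^r)\le\hat P\Big(\frac{\log N}2+\frac{33}2+\frac{42}\varepsilon\Big)\le\frac{52\hat P}{\varepsilon}\le\frac{26}\varepsilon V(P^r).\qquad∎$$

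### D. Proof of Lemma III.5

Fix $t\in J$. For a set $\mathcal B$ of devices, write $d(\mathcal B)\doteq\int_0^t\sum_{i\in\mathcal B}(u_i-u_i^*)$. Let $\mathcal G$ be the set of devices in the group, and $\mathcal T$ the set to its right. Any input must draw at least $(P^r-c)^+$ from the devices to the right of a boundary $c$. By (1),
$$d(\mathcal T)\ge0,\qquad d(\mathcal T\cup\mathcal G)\ge0. \tag{A.7}$$

Let $z_i$ be the times-to-go at time $t$ under $u^*$, and let $y$ be their common value on $\mathcal G$. Keep the reference on $[0,t)$, and continue it by
$$\sum_i\bar p_i\,\mathbf 1\{\tau-t<z_i\},\qquad\tau\ge t.$$
The new reference is feasible. By causality, the policy responds to it with the same input on $[0,t)$.

Take any $\mathcal B$ with $\mathcal T\subseteq\mathcal B\subseteq\mathcal T\cup\mathcal G$. Then $z_i\le y$ inside $\mathcal B$ and $z_i\ge y$ outside it. During $[t,t+y)$, the set $\mathcal B$ must deliver at least $\sum_{\mathcal B}\bar p_iz_i$, even if all other devices run at full power. Therefore
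$$\int_0^t\sum_{\mathcal B}u_i+\sum_{\mathcal B}\bar p_iz_i\le(1+\varepsilon)\sum_{\mathcal B}\bar p_ix_i ,$$
which gives $d(\mathcal B)\le\varepsilon\Omega(a)$. Combining this with (A.7),
$$d(\mathcal A)=d(\mathcal T\cup\mathcal A)-d(\mathcal T)\le\varepsilon\Omega(a),$$
$$d(\mathcal A)=d(\mathcal T\cup\mathcal G)-d\big(\mathcal T\cup(\mathcal G\setminus\mathcal A)\big)\ge-\varepsilon\Omega(a).$$
By continuity these bounds hold at both ends of $J$. Subtracting proves the lemma. ∎

### E. Proof of Lemma III.7

*(a)* Take $x_i=\sum_{j\ge i}1/s_j$, and let $P^r=1$ on $[0,n)$. Under $u^*$, the first $j$ devices form the only active group during $[j-1,j)$, and their time-to-go falls by $1/s_j$. The reference is thus feasible, and $\Omega(0)=n$.

By Lemma III.5, the mean of $u_j$ over $[j-1,j)$ is at least $\bar p_j/s_j-2\varepsilon n$. Since $u_j$ starts and ends at zero, $V(u_j)$ is at least twice this. Sum over $j$ and divide by $V(P^r)=2$.

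*(b)* For $1\le j<n$, let $w_j$ be the largest power of two dividing $j$. Define
$$\mathcal L_j\doteq\{j-w_j+1,\dots,j\},\qquad\mathcal R_j\doteq\{j+1,\dots,j+w_j\},$$
$$\delta\doteq\frac{\ln n}{2n},\qquad\gamma_j\doteq\exp(-\delta(j+w_j)).$$
The reference has one stage for each $j$, in order of non-decreasing $w_j$. In stage $j$ it equals $j$ for a time $2\gamma_j$.

Consider the following dispatch. In the first half of stage $j$, devices $1,\dots,j$ run at full power. In the second half, devices $1,\dots,j-w_j$ run at full power and $\mathcal L_j\cup\mathcal R_j$ runs at half power. All other devices are idle. Define $x_i$ as the total energy that device $i$ delivers, so that the reference is feasible.

We check that this dispatch is $u^*$. Outputs are always non-increasing in the device index. Devices $j$ and $j+1$ have different outputs in the first half of stage $j$, and equal outputs in the second half. In a later stage $j'$, the output vector drops only at positions $j'$ and $j'\pm w_{j'}$. The last two are multiples of $2w_{j'}$, so none of these equals $j$. The remaining energies of devices $j$ and $j+1$ are therefore strictly ordered before the midpoint of stage $j$, and equal from then on.

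It follows that $\mathcal L_j$ is a group in the first half of stage $j$, and $\mathcal L_j\cup\mathcal R_j$ is a group in the second half. The dispatch is then exactly the one prescribed by the time-to-go policy.

Put $\eta_j\doteq\varepsilon\Omega(j-w_j)/\gamma_j$. By Lemma III.5, under any $\varepsilon$-policy the mean output of $\mathcal L_j$ is at least $w_j-2\eta_j$ in the first half, and at most $w_j/2+2\eta_j$ in the second. Choose two times in the stage between which this output falls by at least $w_j/2-4\eta_j$. The other devices must make up the fall, so the variation between these times is at least $w_j-8\eta_j$.

The time intervals outside the chosen pairs contribute at least $V(P^r)$. Each of the $k$ values of $w_j$ contributes $n/2$ to $\sum_jw_j$. Hence
$$V(u)-V(P^r)\ge\frac{nk}2-8\sum_j\eta_j. \tag{A.8}$$

It remains to bound the sum. Stage $j$ draws at most $2\gamma_j(j+w_j-a)^+$ from the devices to the right of an integer $a$. For fixed $w_j=w$, the values $j+w_j$ are spaced $2w$ apart. A non-negative unimodal function, summed over such points, totals at most its maximum plus its integral divided by $2w$. Apply this to $c\mapsto c\exp(-\delta c)$ on $[0,\infty)$, whose maximum is below $1/(2\delta)$. Since $k\delta\le1$,
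$$\Omega(a)\le2\exp(-\delta a)\sum_{w=1,2,4,\dots,n/2}\Big(\frac1{2w\delta^2}+\frac1{2\delta}\Big)\le\frac{3\exp(-\delta a)}{\delta^2}.$$
Thus $\eta_j\le3\varepsilon\delta^{-2}\exp(2\delta w_j)$.

By convexity, $\exp(\delta m)\le1+m/\sqrt n$ for $0\le m\le n$. Therefore
$$\sum_j\exp(2\delta w_j)=\sum_{m=2,4,8,\dots,n}\frac nm\exp(\delta m)\le n+k\sqrt n\le3n .$$
It follows that $8\sum_j\eta_j\le72\varepsilon n/\delta^2\le600\,\varepsilon n^3/k^2$. Substituting in (A.8) and dividing by $S=n$ completes the proof. ∎

### F. Proofs of Theorem III.8 and Corollary III.9

The upper bounds are Lemmas III.3 and III.4.

Apply Lemma III.7(a) to $m\le n$ devices whose ratings grow so quickly that every $\bar p_j/s_j$ approaches one. This gives $R(n,\varepsilon)\ge m-2\varepsilon m^2$, and in particular $R(n,0)=n$. If $\varepsilon\ge1/12$, the stated lower bound follows from $R\ge1$. If $0<\varepsilon<1/12$, take $m=\min\{n,\lfloor1/(4\varepsilon)\rfloor\}$. Then $R\ge m/2\ge\frac1{12}\min\{n,1/\varepsilon\}$.

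Lemma III.7(b) gives $X(2^k,0)\ge k/2$. For $\varepsilon>0$, put $L\doteq\log(1/\varepsilon)$, and let $k$ be the largest integer with $2^k\le\min\{n,N/64\}$. We claim that $X(n,\varepsilon)\ge k/2-5/2$. This is trivial for $k\le2$. For $k\ge3$ there are two cases.

- If $k\ge L/4$, then $\varepsilon(2^k/k)^2\le\varepsilon\,(N/64)^2(4/L)^2=1/256$.
- If $k<L/4$, then $\varepsilon(2^k/k)^2\le4^{-k}/k^2\le1/576$.

In both cases Lemma III.7(b) proves the claim. Since $k>\log\min\{n,N\}-7$, the theorem follows.

For the corollary, Lemma III.3 and Lemma III.7(a) with unit ratings give the value $h_n$ at $\varepsilon=0$. For $\varepsilon>0$, the better of the two policies gives the upper bound.

For the lower bound, use the construction of Lemma III.7(a) with $m$ devices and $s_j=2^{j-1}$. Split these into $2^{m-1}$ unit devices, keeping the times-to-go. Lemma III.5 applies to sets of devices, so the same argument gives a ratio of at least $m/2-2\varepsilon m^2$. For $\varepsilon\le1/8$, the choice $m=\min\{\lfloor\log n\rfloor+1,\lfloor1/(8\varepsilon)\rfloor\}$ makes this at least $m/4$. For larger $\varepsilon$, the trivial bound of one suffices. ∎
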